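# On the Absorption Probability of the Linear Model with Arbitrary Learning Rates

Claude

*Autonomous unpublished manuscript*

The two-choice linear learning model in which only reward changes response probability is studied, for reward probabilities $\pi_i$ and learning rates $\theta_i$ with $0<\rho=\theta_1\pi_1/(\theta_2\pi_2)<1$. The probability $\gamma(p)$ of absorption on the less favorable response is shown to lie between $\rho\Phi(p)$ and $\Phi(p)$, where $\Phi$ is obtained by quadratures from the root of one elementary equation. The learning rates need be neither small nor comparable. A necessary and sufficient condition is deduced for $\gamma(p)$ to tend to zero along a sequence of such parameter values. When the rates are small and comparable and $\rho$ is bounded away from zero, an expansion to all orders gives $\gamma(p)$ with exponentially small relative error.

## 1. INTRODUCTION

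On trial $n$ of a two-choice experiment a subject makes response $A_1$ with probability $p_n$, and $A_2$ otherwise. Response $A_i$ is rewarded with probability $\pi_i$. In the linear model with two absorbing barriers, also called the linear reward–inaction scheme,

$$p_{n+1}=\begin{cases}p_n+\theta_1(1-p_n)&\text{after a rewarded }A_1,\\ p_n-\theta_2p_n&\text{after a rewarded }A_2,\\ p_n&\text{after nonreward,}\end{cases}\tag{1}$$

where $0<\theta_i,\pi_i\le1$. We write $q=1-p$ and suppose that $A_2$ is the more favorable response, in the sense that

$$\rho=\frac{\theta_1\pi_1}{\theta_2\pi_2}<1 .$$

Our subject is the probability $\gamma(p)=P(p_n\to1\mid p_1=p)$ that learning ends on the wrong side.

Norman (1968, Theorem 4) found positive constants $y$ and $z$, depending only on $\pi_1/\pi_2$ and $\theta_1/\theta_2$, such that

$$\frac{e^{yp/\theta_2}-1}{e^{y/\theta_2}-1}\le\gamma(p)\le\frac{e^{zp/\theta_2}-1}{e^{z/\theta_2}-1}.\tag{2}$$

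Hence $\gamma(p)\to0$ for $p<1$ as the rates decrease in fixed proportion. Since $y>z$, however, the ratio of the bounds grows exponentially in $1/\theta_2$. For $\pi_1=.25$, $\pi_2=.75$, $\theta_1=\theta_2=.05$, and $p=.5$, it is already close to $10^4$.

Lakshmivarahan and Thathachar (1976) extended Norman's method to nonlinear schemes. For $\theta_1=\theta_2<1$, Lamberton, Pagès, and Tarrès (2004) obtained the lower bound $p^{1/(\pi_1\theta_1)}$ and an upper bound of order $\theta_1$. A continuous time version of the model occurs in population genetics, where González Casanova, Kurt, and Pérez (2023) gave a recursive, semi-explicit formula for the absorption probability under a stochastic ordering assumption. For related processes with small steps, the WKB method supplies an asymptotic exponent and prefactor (e.g., Mobilia and Assaf, 2010). But a limit formula, however sharp, gives no bound at specified learning rates.

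Our main result, Theorem 1 of Sec. 3, replaces (2) by

$$\rho\,\Phi(p)\le\gamma(p)\le\Phi(p),$$

for all $p$ and all parameter values with $\rho<1$. In the example above the ratio of these bounds is 3, and it remains 3 for every common learning rate. The theorem also allows random learning rates that satisfy a log-concavity condition.

In Sec. 4 we determine exactly which parameter sequences make $\gamma(p)$ tend to zero, and exhibit a regime in which it does so at a polynomial or logarithmic rate. Section 5 treats small rates, with $\rho$ bounded away from zero. There the constants $y$ and $z$ are replaced by functions that differ by an exponentially small amount. They come from a series whose terms of degree zero and one give the usual WKB approximation. The contribution of that section is the control of the remainder at every order, together with a proof that the series cannot be summed to an analytic function.

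## 2. FUNDAMENTALS

In this section and the next, the effect of a trial may be random. After response $A_i$, a fresh independent copy of a random variable $\Theta_i\in[0,1]$ is drawn, and $p$ moves to $p+\Theta_1q$ or $p-\Theta_2p$, respectively. We assume $0<E\Theta_1<E\Theta_2$, and put

$$\rho=E\Theta_1/E\Theta_2,\qquad \varepsilon=\ln(1/\rho).$$

Let $T_i$ have the nonincreasing probability density

$$k_i(t)=e^{-t}P(\Theta_i>1-e^{-t})/E\Theta_i,\qquad t\ge0 .\tag{3}$$

*We assume throughout that $k_1$ and $k_2$ are log-concave.* Model (1) always has this property. In that model $\Theta_i$ is $\theta_i$ with probability $\pi_i$ and 0 otherwise. So $k_i(t)=e^{-t}/\theta_i$ on $[0,a_i)$ and vanishes elsewhere, where

$$a_i=-\ln(1-\theta_i)\le\infty .$$

For continuous $f$ on $[0,1]$ let

$$S_1f(p)=Ef(1-qe^{-T_1}),\qquad S_2f(p)=Ef(pe^{-T_2}).$$

The following identity is of the kind used by Lamberton et al. (2004, proof of Theorem 2) and Griffiths (2014).

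LEMMA 1. *If $\psi$ is continuously differentiable, then*

$$E[\psi(p_{n+1})\mid p_n=p]-\psi(p)=pq\,E\Theta_2\,[\rho S_1\psi'(p)-S_2\psi'(p)].\tag{4}$$

*With probability 1, $p_n$ converges to a limit $p_\infty\in\{0,1\}$.*

*Proof.* The left side of (4) equals

$$pq\int_0^1\big[P(\Theta_1>s)\psi'(p+sq)-P(\Theta_2>s)\psi'(p-sp)\big]ds,$$

and the substitution $s=1-e^{-t}$ gives the right side. Taking $\psi(p)=p$, we find that $p_n$ is a bounded supermartingale with $\sum E[p_n(1-p_n)]<\infty$. The second assertion follows. Q.E.D.

For continuous $\lambda$ on $[0,1]$ define

$$f_\lambda(p)=\exp\int_0^p\lambda(s)\,ds,\qquad \varphi[\lambda](p)=\frac{\int_0^pf_\lambda(s)\,ds}{\int_0^1f_\lambda(s)\,ds}.\tag{5}$$

The bounds in (2) correspond to constant $\lambda$. The next lemma is the comparison principle of Norman (1968, Lemma 5) in this notation.

LEMMA 2. *If $\rho S_1f_\lambda\le S_2f_\lambda$ on $(0,1)$, then $\gamma\le\varphi[\lambda]$. If $\rho S_1f_\lambda\ge S_2f_\lambda$ on $(0,1)$, then $\gamma\ge\varphi[\lambda]$.*

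*Proof.* By (4), $\varphi[\lambda](p_n)$ is a bounded supermartingale in the first case and a bounded submartingale in the second. Its limit is $p_\infty$, which has mean $\gamma(p)$. Q.E.D.

Let $L(x)=\ln(x/(1-x))$. Since $|\ln x-\ln x'|\le|L(x)-L(x')|$, bounds on this scale control relative error.

LEMMA 3. *If $\lambda\le\mu$, then for $0<p<1$,*

$$0\le L(\varphi[\lambda](p))-L(\varphi[\mu](p))\le\int_0^1(\mu-\lambda).$$

*Proof.* The function $f_\mu/f_\lambda$ is nondecreasing and runs from 1 to $\exp\int_0^1(\mu-\lambda)$. The middle expression is the logarithm of the ratio of its averages over $[p,1]$ and $[0,p]$, both taken with weight $f_\lambda$. Q.E.D.

## 3. ARBITRARY LEARNING RATES

Let $M_i(x)=Ee^{xT_i}$. For model (1),

$$M_i(x)=\int_0^1(1-\theta_is)^{-x}ds=\frac{1-(1-\theta_i)^{1-x}}{\theta_i(1-x)},\tag{6}$$

with the understanding that $M_i(1)=a_i/\theta_i$, and that $M_i(x)=\infty$ if $\theta_i=1$ and $x\ge1$. Our bounds are built from the root $\ell=\ell(p)$ of

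$$\rho\,M_1(q\ell)=M_2(-p\ell).\tag{7}$$

LEMMA 4. *For each $p\in[0,1]$, Eq. 7 has exactly one positive root, and $\ell$ is a smooth function of $p$. The function $u(p)=q\ell(p)$ is decreasing and $v(p)=p\ell(p)$ is increasing.*

*Proof.* If $M_i(x)<\infty$, then $e^{xt}k_i(t)$ is integrable and log-concave, so it decays exponentially. Thus $M_i$ is finite precisely on an open interval $(-\infty,x_i^*)$ with $0<x_i^*\le\infty$. It is smooth there with positive derivative, and by monotone convergence it runs from 0 to $\infty$.

Put $\alpha(x)=\ln M_1(x)$ and $\beta(x)=-\ln M_2(-x)$. Then (7) reads

$$\alpha(q\ell)+\beta(p\ell)=\varepsilon .\tag{8}$$

As a function of $\ell\ge0$, the left side increases from 0 to $\infty$, with positive derivative where finite. This gives existence and uniqueness, and the implicit function theorem gives smoothness.

Differentiating (8) and the identity $qv=pu$, we get

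$$\alpha'(u)u'+\beta'(v)v'=0,\qquad qv'-pu'=\ell>0 .$$

Hence $u'<0<v'$. Q.E.D.

This monotonicity suffices for the upper bound. The idea of integrating a monotone local exponent appears in the ruin estimates of Asmussen and Nielsen (1995). The lower bound needs the following inequality. The use of aging properties such as log-concavity to obtain two-sided exponential bounds is also familiar in ruin theory (Willmot and Lin, 2001).

LEMMA 5. *Let $T,k,M$ stand for $T_i,k_i,M_i$. Let $x(t)$, $t\ge0$, be bounded and continuously differentiable, with $M(\sup x)<\infty$. Put*

$$Z(t)=\frac{\exp\int_0^tx(s)\,ds}{M(x(t))}.$$

*Then $EZ(T)\ge1$ if $x$ is nonincreasing, and $EZ(T)\le1$ if $x$ is nondecreasing.*

*Proof.* For $M(\xi)<\infty$ let

$$Y(t,\xi)=\int_0^\infty e^{\xi s}k(t+s)\,ds=e^{-\xi t}\int_t^\infty e^{\xi s}k(s)\,ds .$$

By log-concavity, $k(t+s)/k(s)$ is nonincreasing in $s$ on the interval where $k(s)>0$. Outside that interval $k(t+s)=0$. The ratio therefore has nonpositive covariance with $s$ under the density $e^{\xi s}k(s)/M(\xi)$. That is,

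$$Y_\xi(t,\xi)\le Y(t,\xi)\,M'(\xi)/M(\xi).\tag{9}$$

Now consider the continuous function

$$W(t)=\int_0^tZ(s)k(s)\,ds+Z(t)Y(t,x(t)).$$

Clearly $W(0)=1$. The second term is at most a constant times $\int_t^\infty e^{s\sup x}k(s)\,ds$, so $W(t)\to EZ(T)$ as $t\to\infty$.

The density $k$ has at most one discontinuity. Away from it, $Y_t=-\xi Y-k(t)$. Since $Z'=Z\,(x-x'M'/M)$, we obtain

$$W'(t)=Z(t)\,x'(t)\,\big[Y_\xi-YM'/M\big]_{\xi=x(t)} .$$

By (9), $W$ is nondecreasing if $x'\le0$ and nonincreasing if $x'\ge0$. Q.E.D.

Let $b(p)=\beta(v(p))$. By Lemma 4 and (8), $b$ increases from $b(0)=0$ to $b(1)=\varepsilon$. Define

$$\Phi=\varphi[\ell],\qquad \Psi=\varphi[\ell+b'].$$

THEOREM 1. *Consider model (1) with any $0<\theta_i,\pi_i\le1$ such that $\rho<1$ or, more generally, the model of Sec. 2 with $\rho<1$ and log-concave densities (3). Then*

$$\rho\,\Phi(p)\le\Psi(p)\le\gamma(p)\le\Phi(p)\tag{10}$$

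*for all $0\le p\le1$. Moreover, for $0<p<1$,*

$$0\le L(\Phi(p))-L(\gamma(p))\le\ln(1/\rho).$$

*Proof.* Write $f=f_\ell$, fix $p$, and put

$$x_1(t)=u(1-qe^{-t}),\qquad x_2(t)=-v(pe^{-t}).$$

Logarithmic differentiation in $t$ shows that

$$f(1-qe^{-t})=f(p)\exp\int_0^tx_1,\qquad f(pe^{-t})=f(p)\exp\int_0^tx_2 .\tag{11}$$

By Lemma 4, $x_1$ is nonincreasing with $x_1(0)=u(p)$, and $x_2$ is nondecreasing with $x_2(0)=-v(p)$. Therefore

$$\rho S_1f(p)\le f(p)\,\rho M_1(u(p))=f(p)\,M_2(-v(p))\le S_2f(p),$$

and Lemma 2 gives $\gamma\le\Phi$.

Next let $g=f_{\ell+b'}=fe^b$. By (7) this function can be written in two ways:

$$g=\frac{f}{M_2(-v)}=\frac{f}{\rho M_1(u)} .$$

Use the second form in $S_1g$ and the first in $S_2g$. Then (11) and Lemma 5 give

$$\rho S_1g(p)=f(p)\,E\left[\frac{\exp\int_0^{T_1}x_1}{M_1(x_1(T_1))}\right]\ge f(p),$$

$$S_2g(p)=f(p)\,E\left[\frac{\exp\int_0^{T_2}x_2}{M_2(x_2(T_2))}\right]\le f(p).$$

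Hence $\gamma\ge\Psi$ by Lemma 2. Finally, Lemma 3 gives $0\le L(\Phi)-L(\Psi)\le\int_0^1b'=\varepsilon$, from which the remaining assertions follow. Q.E.D.

The bound $\Psi$ is attained. If $\theta_1=\theta_2=1$, then

$$\ell=\frac{1-\rho}{q+\rho p},\qquad \Phi=\frac{\ln(q+\rho p)}{\ln\rho},\qquad \Psi=\gamma=\frac{\rho p}{q+\rho p}.$$

Here $\gamma(p)/\Phi(p)\to\rho\ln(1/\rho)/(1-\rho)$ as $p\to0$. Thus the factor $\rho$ in (10) cannot be replaced by $c\rho^a$ for any constants $c>0$ and $a<1$.

At particular parameter values one of the bounds in (2) may be closer than its counterpart in (10). The gain is that the ratio of the bounds is now at most $1/\rho$, whatever the rates.

## 4. SMALL ABSORPTION PROBABILITIES

From here on we consider only model (1). Two numbers decide whether $\gamma$ is small:

$$\kappa=\ell(0),\qquad \nu=\frac{\ln(1/\rho)}{\theta_2}.$$

Note that $\kappa$ is the root of $\rho M_1(\kappa)=1$, so it depends only on $\theta_1$ and $\rho$. We continue to write $f$ for the increasing function $f_\ell$.

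LEMMA 6. *For $0<p<1$,*

$$\left(\frac q\kappa+\frac p\nu\right)^{-1}\le\ell(p)\le\min\left(\frac\kappa q,\ \frac{2(e^\varepsilon-1)}{\theta_2\,p}\right).$$

*Proof.* Insert $(1-s)^{\theta_2}\le1-\theta_2s\le e^{-\theta_2s}$ into (6), and use $x/(1-e^{-x})\ge1+x/2$. This yields

$$1+\theta_2x/2\le e^{\beta(x)}\le1+\theta_2x,\qquad x\ge0 .\tag{12}$$

Since $\beta(v)\le\varepsilon$ and $u\le\kappa$, the upper bound follows.

The function $\alpha$ is convex, with $\alpha(0)=0$ and $\alpha(\kappa)=\varepsilon$. So $\alpha(u)\le\varepsilon u/\kappa$. By (8) and (12), $\varepsilon\le\varepsilon u/\kappa+\theta_2v$, which is the lower bound. Q.E.D.

THEOREM 2. *Fix $0<p<1$, and let $(\theta_1,\theta_2,\pi_1,\pi_2)$ run through any sequence in $(0,1]^4$ with $\rho<1$. Then $\gamma(p)\to0$ if and only if*

$$\nu\to\infty\quad\text{and}\quad\liminf\kappa\ge1 .\tag{13}$$

*If (13) holds and $\limsup\theta_1<1$, then $\ln\gamma(p)\sim\ln\Phi(p)$.*

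*Proof.* Assume (13). By Lemma 6, $\liminf\ell(s)\ge1/(1-s)$ for $0<s<1$. Two applications of Fatou's lemma give

$$\liminf\frac1{\Phi(p)}\ge\liminf\int_p^1\frac{f(s)}{f(p)}\,ds\ge\int_p^1\frac{q}{1-s}\,ds=\infty .$$

Thus $\gamma(p)\le\Phi(p)\to0$.

If (13) fails, one of the following cases holds along a subsequence.

*Case 1:* $\nu\le K<\infty$. Then $\rho\ge e^{-K}$, and $(e^\varepsilon-1)/\theta_2\le e^K$ by convexity of the exponential. Hence $\ell\le4e^K/p$ on $[p/2,1]$.

*Case 2:* $\kappa\le K<1$. Then $1/\rho=M_1(\kappa)\le1/(1-K)$ by (6), and $1\le f(s)\le(1-s)^{-K}$.

In both cases $\rho$ is bounded away from 0 and $\int_0^1f/f(p/2)$ is bounded. As $\int_0^pf\ge(p/2)f(p/2)$, the lower bound $\rho\Phi(p)$ stays away from 0 along the subsequence. This proves the equivalence.

For the last assertion it suffices, by (10), to show that $\varepsilon/\ln\Phi(p)\to0$. This is clear along subsequences on which $\varepsilon$ is bounded. We may therefore assume $\varepsilon\to\infty$ and $a_1\le a<\infty$. Fix $s\in(p,1)$. By (8) and (12),

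$$\varepsilon\le a\,u(s)+\ln\big(1+u(s)/(1-s)\big),$$

so $\liminf u(s)/\varepsilon\ge1/a$. Since $u$ decreases,

$$\frac1{\Phi(p)}\ge(1-s)\frac{f(s)}{f(p)}\ge(1-s)\left(\frac q{1-s}\right)^{u(s)} .$$

Thus $\liminf\varepsilon^{-1}\ln(1/\Phi(p))\ge a^{-1}\ln(q/(1-s))$. Now let $s\to1$. Q.E.D.

As an application, let a rare, large reward compete with a frequent, small one. The notation $\asymp$ means that the ratio of the two sides stays between positive constants.

THEOREM 3. *Fix $0<\theta_1\le1$, $0<\rho<1$, and $0<p<1$. Let $\theta_2\to0$, with $\pi_1/\pi_2=\rho\theta_2/\theta_1$. Then*

$$\gamma(p)\asymp\begin{cases}\theta_2^{\,\kappa-1}&\text{if }\rho a_1<\theta_1\quad(\kappa>1),\\ 1/\ln(1/\theta_2)&\text{if }\rho a_1=\theta_1\quad(\kappa=1),\\ 1&\text{if }\rho a_1>\theta_1\quad(\kappa<1).\end{cases}$$

*Proof.* The two descriptions of each case agree because $\rho M_1(1)=\rho a_1/\theta_1$. Both $\kappa$ and $\varepsilon$ are fixed. Lemma 6 gives

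$$\frac{\kappa}{1-s+\kappa\theta_2/\varepsilon}\le\ell(s)\le\frac\kappa{1-s},$$

and also $\ell=O(1/\theta_2)$ on $[1-\theta_2,1]$. Integration shows that $f(s)\asymp(1-s+\theta_2)^{-\kappa}$, uniformly on $[0,1]$. Substitute this into (5) and apply (10). Q.E.D.

In this regime, then, $A_1$ is eliminated exactly when $\theta_2\pi_2\ge-\pi_1\ln(1-\theta_1)$, a stronger requirement than $\theta_2\pi_2>\theta_1\pi_1$. The threshold is analogous to the one for certain fixation in genetic models with large families (Der, Epstein, and Plotkin, 2011; Foucart, 2013; Griffiths, 2014).

## 5. SMALL LEARNING RATES

Write $\theta=(\theta_1,\theta_2)$ and $|\theta|=\max(|\theta_1|,|\theta_2|)$. The following change of variable lets us treat all directions of approach to the origin together. Put

$$\sigma(p)=\theta_1q+\theta_2p,\qquad w(p)=\theta_2p/\sigma(p).$$

For a continuous function $x$ on $[0,1]$, let

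$$\Gamma[x]=\varphi[\lambda],\qquad\text{where }\lambda(p)=x(w(p))/\sigma(p).$$

For equal rates and constant $x$, these are again the functions in (2).

With $w=w(p)$ and $0\le t\le1$, the values of $\sigma$ at $p+\theta_1qt$ and $p-\theta_2pt$ are $\sigma(p)d_1$ and $\sigma(p)d_2$, where

$$d_1=1+(\theta_2-\theta_1)(1-w)t,\qquad d_2=1-(\theta_2-\theta_1)wt .$$

The values of $w(\cdot)$ at these points are

$$w_1=(w+\theta_2(1-w)t)/d_1,\qquad w_2=w(1-\theta_2t)/d_2 .$$

Let $\Lambda x(w)$ be the pair $(x(w_1)/d_1,\ x(w_2)/d_2)$ of functions of $t$. Pairs $h=(h_1,h_2)$ of continuous functions on $[0,1]$ are given the supremum norm, and a number $\xi$ is identified with the constant pair $(\xi,\xi)$. Define

$$H(w,h)=\rho\int_0^1\exp\Big((1-w)\int_0^sh_1\Big)ds-\int_0^1\exp\Big(-w\int_0^sh_2\Big)ds,$$

$$F[x](w)=H(w,\Lambda x(w)).$$

In model (1), $S_1$ and $S_2$ are the uniform averages over $[p,p+\theta_1q]$ and $[p-\theta_2p,p]$. It follows that

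$$\rho S_1f_\lambda(p)-S_2f_\lambda(p)=f_\lambda(p)\,F[x](w(p)).\tag{14}$$

At $\theta=0$, $F[x](w)$ reduces to $G(w,x(w))$, where

$$G(w,\xi)=\rho V((1-w)\xi)-V(-w\xi),\qquad V(\xi)=\int_0^1e^{\xi s}ds .$$

For $0\le w\le1$ and $0<\rho\le1$, we have $G_\xi>0$, $G(w,0)\le0$, and $G(w,\xi)>0$ for large $\xi$. So $G(w,\cdot)$ has a unique real root $x_0(w)$, which is positive when $\rho<1$. Put $J(w)=G_\xi(w,x_0(w))$.

Now substitute the formal series

$$x=\sum_{i,j\ge0}x_{ij}(w)\,\theta_1^i\theta_2^j,\qquad x_{00}=x_0,\tag{15}$$

into $F[x]=0$. For $i+j>0$, the coefficient of $\theta_1^i\theta_2^j$ in $F[x]$ is $Jx_{ij}$ plus an expression in the coefficients of lower total degree and their derivatives. Thus the $x_{ij}$ are determined recursively, and depend only on $w$ and $\rho$. For example,

$$x_{10}=-\frac{G_{\xi\xi}}{2G_\xi}\,(wx_0)',\qquad x_{01}=-\frac{G_{\xi\xi}}{2G_\xi}\,((1-w)x_0)',$$

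with the derivatives of $G$ taken at $(w,x_0(w))$. Let $X_N$ be the sum of the terms of (15) with $i+j<N$.

We estimate the remainder by iterating on shrinking complex domains, a device borrowed from averaging theory (Neishtadt, 1984). Fix $0<\rho_0<1$ and let $\rho_0\le\rho\le1$. Until the end of the proof of Theorem 4, all constants depend only on $\rho_0$.

Let $D_s$ be the set of complex numbers at distance less than $s$ from $[0,1]$, and let $\|\cdot\|_s$ be the supremum norm on it. By the analytic implicit function theorem and compactness, there is an $r\in(0,\frac12]$ such that $x_0$, $J$, and $1/J$ are analytic and bounded on $D_{2r}$, uniformly in $\rho$. We allow complex $\theta$ in $F$, and put

$$Qx=x-F[x]/J .$$

LEMMA 7. *There is a $K\ge1$ with the following property. Suppose that $0<\delta<s\le2r$ and $\tau=K|\theta|/\delta\le1$. Let $x$ and $y$ be analytic on $D_s$ and within $\eta\le1$ of $x_0$ there. Then $Qx$ and $Qy$ are analytic on $D_{s-\delta}$, and*

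$$\|Qx_0-x_0\|_{s-\delta}\le\tau,\qquad \|Qx-Qy\|_{s-\delta}\le(K\eta+\tau)\|x-y\|_s .$$

*Proof.* On $D_{2r}$ both $|w_i-w|$ and $|d_i-1|$ are $O(|\theta|)$. They are therefore at most $\delta/2$ if $K$ is large, and this gives the analyticity.

A bounded analytic function $\psi$ on $D_s$ satisfies $\|\psi'\|_{s-\delta/2}\le2\|\psi\|_s/\delta$. Hence

$$\|\Lambda\psi(w)-\psi(w)\|=O(|\theta|/\delta)\,\|\psi\|_s,\qquad w\in D_{s-\delta}.\tag{16}$$

The first two derivatives of $H$ with respect to $h$ are bounded on bounded sets. Since $H(w,x_0(w))=0$, (16) gives $F[x_0]=O(|\theta|/\delta)$.

By (16) again, the segment from $\Lambda y(w)$ to $\Lambda x(w)$ lies within $\eta+O(|\theta|/\delta)$ of the constant pair $x_0(w)$. Along it, the derivative of $H$ differs by $O(\eta+|\theta|/\delta)$ from the derivative at that pair, and the latter sends a constant $\xi$ to $J(w)\xi$. Integrating along the segment and applying (16) to $x-y$, we obtain

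$$\|F[x]-F[y]-J(x-y)\|_{s-\delta}=O(\eta+|\theta|/\delta)\,\|x-y\|_s .$$

Divide by $J$ and take $K$ large enough. Q.E.D.

THEOREM 4. *For each $0<\rho_0<1$ there is a constant $C$ such that, in model (1), whenever $\rho_0\le\rho<1$, $N\ge1$, and $CN|\theta|\le1$,*

$$\Gamma[X_N+\eta_N](p)\le\gamma(p)\le\Gamma[X_N-\eta_N](p),\qquad \eta_N=(CN|\theta|)^N,\tag{17}$$

*for all $0\le p\le1$. Consequently, for $0<p<1$,*

$$\big|L(\gamma(p))-L(\Gamma[X_N](p))\big|\le\eta_N\int_0^1\frac{ds}{\sigma(s)}\le\frac{\eta_N}{\min(\theta_1,\theta_2)}.\tag{18}$$

*Proof.* Put $\delta=r/N$ and $R=\delta/(6K^2)$. For complex $|\theta|<R$, the number $\tau$ of Lemma 7 satisfies $3K\tau=|\theta|/(2R)<\frac12$.

Let $y_0=x_0$ and $y_{j+1}=Qy_j$. Apply Lemma 7 inductively with $\eta=2\tau$, so that $K\eta+\tau\le3K\tau$. It gives

$$\|y_{j+1}-y_j\|_{2r-(j+1)\delta}\le\tau(3K\tau)^j,\qquad 0\le j<N .$$

These bounds sum to at most $2\tau$, so each iterate stays within $2\tau$ of $x_0$, as the induction requires.

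The function $y=y_{N-1}$ is jointly analytic in $w$ and $\theta$, and is real for real arguments. It lies within 1 of $x_0$, and equals $x_0$ at $\theta=0$. With $\omega=(|\theta|/R)^N$,

$$\|F[y]\|_r=\|J(y_{N-1}-y_N)\|_r\le\|J\|_{2r}\,\omega .\tag{19}$$

In particular $F[y]$ vanishes to order $N$ at $\theta=0$. The Taylor coefficients of $y$ of total degree less than $N$ therefore obey the recursion for the $x_{ij}$, and coincide with them. Cauchy's estimates for $z\mapsto y(w,z\theta)-x_0(w)$ on $|z|<R/|\theta|$ now give

$$\|y-X_N\|_r\le\sum_{j\ge N}(|\theta|/R)^j\le2\omega\qquad\text{if }|\theta|\le R/2 .\tag{20}$$

Return to positive $\theta_i$ and $w\in[0,1]$. Then $w_i\in[0,1]$ and $\frac12\le d_i\le\frac32$. For real constants $|\xi|\le1$, the exponentials in $F[y+\xi]$ are bounded away from 0. Hence $\partial F[y+\xi]/\partial\xi$ is at least a positive constant times $\rho(1-w)+w\ge\rho_0$. By (19) there is a constant $C_1>0$ such that

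$$F[y-C_1\omega]\le0\le F[y+C_1\omega]\qquad\text{if }C_1\omega\le1 .$$

By (14) and Lemma 2, it follows that

$$\Gamma[y+C_1\omega]\le\gamma\le\Gamma[y-C_1\omega].$$

Take $C=6K^2(C_1+2)/r$. The condition $CN|\theta|\le1$ then says $|\theta|/R\le1/(C_1+2)$, which ensures both $|\theta|\le R/2$ and $C_1\omega\le1$. Also $\eta_N=(C_1+2)^N\omega\ge(C_1+2)\omega$. So (20) and Lemma 3 give (17). A further application of Lemma 3 gives (18). Q.E.D.

COROLLARY. *Let $|\theta|\to0$ with $\theta_1/\theta_2$ bounded away from 0 and $\infty$, and let $N$ be the integer part of $1/(eC|\theta|)$. There is a $c=c(\rho_0)>0$ such that*

$$\gamma(p)=\Gamma[X_N](p)\,\big(1+O(e^{-c/|\theta|})\big),$$

*uniformly for $0<p\le1$ and $\rho_0\le\rho<1$.*

*Proof.* For this choice $\eta_N\le e^{-N}$. Apply (18). Q.E.D.

Our last result shows that the truncation cannot be avoided by summing (15) to an analytic function. It uses the fact that $\gamma$ extends to a meromorphic function on the complex plane when $\rho<1$, $\theta_1,\theta_2<1$, and $\pi_1<\pi_2$ (Norman, 1968, Theorem 6a, where the proof is sketched). Nothing above depends on that fact.

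THEOREM 5. *For no $0<\rho<1$ is (15) the Taylor series in $\theta$ of a function analytic on a complex neighborhood of $[0,1]\times\{(0,0)\}$.*

*Proof.* Suppose $x(w,\theta)$ is such a function, analytic for $w\in D_s$ and $|\theta|<s$. All Taylor coefficients of $F[x]$ vanish, so $F[x]=0$ on $[0,1]$ for small $\theta$. For small positive rates Lemma 2 then gives $\gamma=\Gamma[x]$, and hence

$$\gamma''(p)/\gamma'(p)=x(w(p),\theta)/\sigma(p),\qquad 0\le p\le1 .\tag{21}$$

Fix the ratio $\theta_2/\theta_1<1$ so small that $w_\infty=\theta_2/(\theta_2-\theta_1)$ lies in $D_s$ and $x(w_\infty,0)\ne0$. This is possible because $x_0(0)>0$. Then $\pi_1/\pi_2=\rho\theta_2/\theta_1<1$, so $\gamma$ is meromorphic.

The inverse image of $D_s$ under the Möbius map $w(\cdot)$ is a connected open subset of the Riemann sphere containing $[0,1]$ and $\infty$. Thus (21) persists for all large complex $p$. Integrating it around a large circle and using the argument principle, we find that

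$$x(w_\infty,\theta)/(\theta_2-\theta_1)$$

is an integer. But with the ratio of the rates fixed, this quantity is continuous in $\theta_1$ and unbounded as $\theta_1\to0$, which is a contradiction. Q.E.D.

## REFERENCES

ASMUSSEN, S., AND NIELSEN, H. M. Ruin probabilities via local adjustment coefficients. *Journal of Applied Probability*, 1995, **32**, 736–755.

DER, R., EPSTEIN, C. L., AND PLOTKIN, J. B. Generalized population models and the nature of genetic drift. *Theoretical Population Biology*, 2011, **80**, 80–99.

FOUCART, C. The impact of selection in the Λ-Wright–Fisher model. *Electronic Communications in Probability*, 2013, **18**. arXiv:1305.7106.

GONZÁLEZ CASANOVA, A., KURT, N., AND PÉREZ, J. L. The ancestral selection graph for a Λ-asymmetric Moran model. 2023, arXiv:2306.00130.

GRIFFITHS, R. C. The Λ-Fleming–Viot process and a connection with Wright–Fisher diffusion. *Advances in Applied Probability*, 2014, **46**, 1009–1035.

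LAKSHMIVARAHAN, S., AND THATHACHAR, M. A. L. Bounds on the convergence probabilities of learning automata. *IEEE Transactions on Systems, Man, and Cybernetics*, 1976, **6**, 756–763.

LAMBERTON, D., PAGÈS, G., AND TARRÈS, P. When can the two-armed bandit algorithm be trusted? *Annals of Applied Probability*, 2004, **14**, 1424–1454.

MOBILIA, M., AND ASSAF, M. Fixation in evolutionary games under non-vanishing selection. *Europhysics Letters*, 2010, **91**, 10002.

NEISHTADT, A. I. The separation of motions in systems with rapidly rotating phase. *Journal of Applied Mathematics and Mechanics*, 1984, **48**, 133–139.

NORMAN, M. F. On the linear model with two absorbing barriers. *Journal of Mathematical Psychology*, 1968, **5**, 225–241.

WILLMOT, G. E., AND LIN, X. S. *Lundberg approximations for compound distributions with insurance applications*. New York: Springer, 2001.
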